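\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Converse Passivity Theorems for the Virtual Systems of
Flexible-joints Robots with Full Holonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Making the virtual system of a robot differentially passive is a known way
to obtain trajectory tracking. In this paper we ask whether anything less
would do. We allow periodic motions of any speed, and assume that the link
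inertia has full holonomy, as it does for generic serial arms with two or
more revolute joints. We prove that, as far as exponential instability is
concerned, the virtual links are equivalent to a scalar energy tank with a
leak. If the link damping is singular, a minimal time-invariant nonlinear
load (damping, springs, motors and feedback) causes no such instability if
and only if it is differentially passive. With nonsingular damping this
converse fails in general, but it persists for linear loads that are
identical in all joints. The linear results apply to the actual tracking
error. Finally, the virtual system of a flexible-joints robot with damped
motors and a potential with positive definite Hessian can contract along all
motions only if that potential is quadratic. No unknown environment is
involved: the robot is fixed and exactly known.
\end{abstract}

\end{frontmatter}

\section{Introduction}

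Passivity based tracking controllers do not cancel the Coriolis forces of a
robot. They leave them in the error dynamics, where they do no work. This
idea was developed for rigid robots in \cite{slotineli}, \cite{paden} and
\cite{ortegaspong}, and for flexible-joints robots (FJRs) in
\cite{brogliato}. The resulting error equation is a \emph{virtual system} in
the sense of \cite{wang}: its inertia and Coriolis matrices are evaluated
along the actual motion, which acts as a parameter. In \cite{reyes2017} this
system is given a port-Hamiltonian-like form, and virtual differential
passivity based control (v-dPBC) is proposed for FJRs; see also
\cite{reyes2020}. The feedback is designed so that the virtual system is
differentially passive along every motion. It is also observed there that
the virtual system is differentially passive without feedback if the Hessian
of the potential is positive definite and satisfies a further inequality.

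In these works passivity is a sufficient condition, and one would expect it
to be conservative. Indeed, a constant inertia is stabilized by many
compensators that are not passive, such as PID. The known converse passivity
theorems do not contradict this expectation, since they require stability
against \emph{all} passive environments. In \cite{colgate} such a converse
is proved for linear time-invariant systems. In \cite{stramigioli} a passive
environment is constructed that extracts arbitrarily much energy from a
given non-passive nonlinear system. In \cite{khong} the necessity of output
strict passivity is proved for sums of a linear time-invariant and a passive
linear time-varying map. In each case the environment is free to be chosen.
To the best of our knowledge, it has not been asked whether passivity is
necessary for \emph{one} exactly known robot, moving in free space, when
only its motion is free.

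In this work we answer this question for links whose inertia has full
holonomy (Assumption~\ref{as:hol}). This includes the usual planar chains
and generic serial arms with $n\ge2$ revolute joints. We call \emph{load}
everything attached to the virtual links, that is, the link damping $D$, the
springs, the motors and a time-invariant feedback. The motions are periodic
and may be confined to any given open connected set with full holonomy, but
their speed is not limited. The results are the following.
\begin{itemize}
\item Some motion makes the virtual system exponentially unstable if and
only if the load can produce exponential growth in connection with a scalar
leaky energy tank (Theorem~\ref{th:tank}). The Coriolis matrix does not
appear in this criterion.
\item If $D$ is singular, a minimal nonlinear load is free of such
instability if and only if it is differentially passive
(Theorem~\ref{th:nonlinear}). For inertia bounded above and below, this
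fails for every nonsingular $D$ (Proposition~\ref{pr:sharp}).
\item For linear loads and any $D$, stability allows at most one active
direction at each frequency. For minimal loads that are identical in all
joints it is equivalent to positive realness (Theorem~\ref{th:linear}). The
same holds for the actual tracking error (Corollary~\ref{co:actual}).
\item The virtual FJR of \cite{reyes2017}, with damped motors and a
potential with positive definite Hessian, is unstable along some actual
motion unless the potential is quadratic, however large the damping is
(Theorem~\ref{th:potential}).
\end{itemize}

Several ingredients are borrowed. The identification of Coriolis matrices
with metric connections is treated in \cite{wensing}. Energy tanks with a
modulated port are a design tool going back to \cite{duindam}; here the tank
is not designed, but arises from the arm itself. Instabilities produced
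jointly by constant gyroscopic and nonconservative forces are classical, see
\cite{krechetnikov}. Recently, \cite{zhao} constructed a manipulator model
as a counterexample to global regulation by PID. Our consequence for PID
(Remark~\ref{re:pid}) concerns instead local tracking, and holds for every
arm with full holonomy.

Section 2 collects the preliminaries. Section 3 introduces the virtual links
and reduces them to a tank. The converse theorems are proved in Section 4.
In Section 5 a critical speed is computed exactly for a two-link FJR, and
Section 6 concludes.

\section{Differential passivity and linear periodic systems}

\subsection{Differential passivity}

Consider a smooth system with input $v\in\RR^n$, state $\eta$ in a Euclidean
space and a constant matrix $D=D^\top\ge0$,
\begin{equation}
\dot\eta=f(\eta,v),\qquad y=h(\eta)+Dv. \label{eq:load}
\end{equation}
Along a trajectory, the variation $\xi=\delta\eta$ obeys
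\begin{equation}
\dot\xi=F\xi+G\,\delta v,\qquad \delta y=L\xi+D\,\delta v,
\label{eq:dload}
\end{equation}
with $F=\partial f/\partial\eta$, $G=\partial f/\partial v$ and
$L=\partial h/\partial\eta$. Equations \eqref{eq:load}--\eqref{eq:dload}
form the \emph{prolonged system}. Its inputs are taken piecewise continuous.
We use the notion of \cite{schaft2013} and \cite{forni} in integral form,
with no regularity imposed on the storage.

\begin{definition}
System \eqref{eq:load} is \emph{differentially passive} if there is a finite
function $W(\eta,\xi)\ge0$, with $W(\eta,0)=0$, such that every prolonged
trajectory satisfies
\begin{equation}
W(\eta,\xi)\Big|_{t_0}^{t_1}\le\int_{t_0}^{t_1}\delta v^\top\delta y\,dt .
\label{eq:diss}
\end{equation}
\end{definition}

If \eqref{eq:load} is linear, its \emph{impedance} is
\begin{equation}
Z(s)=D+L(sI-F)^{-1}G. \label{eq:Z}
\end{equation}
It is \emph{positive real} if it is analytic and satisfies $Z+Z^*\ge0$ in
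$\re s>0$. Classically, this is equivalent to
$\int_0^{t}\delta v^\top\delta y\ge0$ for all trajectories with $\xi(0)=0$.
For a minimal realization it is also equivalent to \eqref{eq:diss} with a
positive definite quadratic $W(\xi)$; see \cite{willems}.

\subsection{Periodic systems and products of matrices}

A periodic solution of a smooth periodic system is called
\emph{exponentially unstable} if it has a Floquet multiplier of modulus
greater than one. It is then unstable in the sense of Lyapunov. Hence the
system is not incrementally stable, and in particular not contracting.

We need two known facts. The first is the basic averaging estimate, which
follows from integration by parts and Gronwall's inequality.

\begin{lemma}\label{le:avg}
Let $B_j,B$ be uniformly bounded, piecewise continuous matrix functions on
$[0,t_1]$, with $\int_0^t(B_j-B)\to0$ uniformly in $t$. Then the transition
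matrices of $\dot x=B_jx$ converge uniformly to that of $\dot x=Bx$.
\end{lemma}

\begin{lemma}[\cite{berger}]\label{le:bw}
Let $\mathcal S$ be a bounded set of real square matrices, $\mathcal S^N$
the set of products of $N$ of them, and $\varrho$ the spectral radius. Then
\[
\lim_{N\to\infty}\sup_{S\in\mathcal S^N}\|S\|^{1/N}
=\limsup_{N\to\infty}\sup_{S\in\mathcal S^N}\varrho(S)^{1/N}.
\]
\end{lemma}

\section{Virtual mechanical systems and holonomy}

\subsection{The virtual links}

Let $\Qc\subseteq\RR^n$, $n\ge2$, be an open connected set of link
positions, and let $M(q)$ be the smooth positive definite link inertia. Let
$C(q,\dot q)$ be a smooth Coriolis matrix, linear in $\dot q$, with
$\dot M=C+C^\top$. In the notation of \cite{reyes2017},
$C=S_L+\frac12\dot M$ and the virtual velocity is $v=M^{-1}(q)p_v$. The
virtual links in feedback with the load \eqref{eq:load} are
\begin{equation}
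\begin{split}
M(q)\dot v+C(q,\dot q)v&=-h(\eta)-Dv+\omega,\\
\dot\eta&=f(\eta,v),
\end{split}\label{eq:loop}
\end{equation}
where $\omega$ is an external input and the curve $q(\cdot)$ is a parameter.
Positions and potential forces are part of the load. The variational system
for $\delta\omega=0$ is
\begin{equation}
\begin{split}
M(q)\delta\dot v+[C(q,\dot q)+D]\delta v&=-L\xi,\\
\dot\xi&=F\xi+G\,\delta v .
\end{split}\label{eq:var}
\end{equation}
In this section $F,G,L$ may be any continuous functions of $(t,q)$ that are
$T$-periodic in $t$.

\begin{definition}
System \eqref{eq:var} is \emph{destabilizable} if it has a Floquet
multiplier of modulus greater than one along some smooth curve in $\Qc$
whose period is a multiple of $T$. The loop \eqref{eq:loop} is
destabilizable if it has an exponentially unstable periodic solution for
some smooth $q(\cdot)$ in $\Qc$ and some smooth $\omega(\cdot)$, all three
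having a common period.
\end{definition}

Not being destabilizable is a weak property. It asks for no convergence, no
particular metric, and no uniformity with respect to the motion.

\subsection{Holonomy of the inertia}

A \emph{frame} is a pair $(q,A)$ with $q\in\Qc$, $A^\top M(q)A=I$ and
$\det A>0$. A curve of frames is \emph{horizontal} if
\begin{equation}
M(q)\dot A+C(q,\dot q)A=0. \label{eq:par}
\end{equation}
This is parallel transport for the connection defined by $C$. It preserves
$A^\top MA$, and it is invariant under changes of the time parameter.

\begin{assumption}[Full holonomy]\label{as:hol}
The holonomy group of \eqref{eq:par} on $\Qc$ is $SO(n)$. Equivalently, any
two frames are joined by a piecewise smooth horizontal curve.
\end{assumption}

After a change of parameter, such a curve is smooth and constant near its
ends.

\begin{proposition}\label{pr:hol}
Let $C$ be given by the Christoffel symbols. Then Assumption~\ref{as:hol}
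holds on every nonempty open connected $\Qc$ for
\begin{itemize}
\item every planar revolute chain with $n\ge2$ links whose centers of mass
lie strictly between the two ends of the links;
\item every serial arm with $n\ge2$ revolute joints whose geometric and
inertial parameters lie outside a closed set of measure zero.
\end{itemize}
\end{proposition}

\begin{pf}
The holonomy algebra contains the curvature endomorphisms at any base point,
by \cite{ambrose}. It therefore suffices that the matrix $(R_{ijkl})$,
indexed by the pairs $i<j$ and $k<l$, is invertible somewhere in $\Qc$.

For the planar chain use the absolute angles $\alpha_i=q_1+\dots+q_i$. Then
$M_{ij}=c_{ij}\cos(\alpha_i-\alpha_j)$ with constants $c_{ij}>0$. At
$\alpha=0$ the first derivatives of $M$ vanish, so that
\[
2R_{ijkl}=\partial_j\partial_kM_{il}+\partial_i\partial_lM_{jk}
-\partial_i\partial_kM_{jl}-\partial_j\partial_lM_{ik}.
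\]
A term $\partial_a\partial_bM_{cd}$ is zero unless $c\ne d$ and
$a,b\in\{c,d\}$. Thus the matrix is diagonal, with entries
$R_{ijij}=c_{ij}\neq0$. Its determinant is real analytic in the
configuration, and so is nonzero on a dense set.

For general arms, the determinant at $q=0$ is real analytic on the connected
open set of Denavit--Hartenberg parameters and inertial parameters of solid
links. It is nonzero at a planar chain. Hence its zero set is closed and has
measure zero, and outside it we use analyticity in $q$ again.
\hfill$\square$
\end{pf}

\subsection{Reduction to an energy tank}

Let $\lambda(q)\ge0$ be the least eigenvalue of $M^{-1}(q)D$, and put
$D_0(q)=D-\lambda(q)M(q)$. This matrix is positive semidefinite and
singular. The \emph{tank system} associated to \eqref{eq:var} is
\begin{equation}
\begin{split}
\dot\Ec&=-2\lambda\Ec-w^\top(D_0w+L\xi),\\
\dot\xi&=F\xi+Gw,
\end{split}\label{eq:tank}
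\end{equation}
with all coefficients evaluated at $(t,\bar q(t))$, subject to
\begin{equation}
\Ec>0,\qquad w^\top M(\bar q)w\le2\Ec. \label{eq:con}
\end{equation}
Here $w$ and $\bar q$ are \emph{free} piecewise continuous inputs on
$[0,\infty)$, and $\bar q$ stays in some compact subset of $\Qc$. Thus the
tank may apply to the load any velocity that its energy $\Ec$ can afford.

\begin{theorem}\label{th:tank}
Under Assumption~\ref{as:hol}, system \eqref{eq:var} is destabilizable if
and only if \eqref{eq:tank}--\eqref{eq:con} has a trajectory with
\begin{equation}
\limsup_{t\to\infty}\,t^{-1}\log\big(\Ec+|\xi|^2\big)>0. \label{eq:grow}
\end{equation}
\end{theorem}

\begin{pf}
Suppose that \eqref{eq:var} has a real, exponentially growing solution along
a periodic $q$. Then $\bar q=q$, $w=\delta v$ and
$\Ec=\frac12\delta v^\top M\delta v+\exp(-2\int_0^t\lambda)$ satisfy
\eqref{eq:tank}--\eqref{eq:grow}.

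For the converse, let $\Qc_0\subset\Qc$ be a compact set containing the
values of $\bar q$. For any piecewise continuous curve of frames $(q,A)$,
horizontal or not, consider
\begin{equation}
\dot\nu=-A^\top(DA\nu+L\xi),\qquad\dot\xi=F\xi+GA\nu. \label{eq:rel}
\end{equation}
If the curve is horizontal, this is \eqref{eq:var} in the variable
$\nu=A^{-1}\delta v$, because $(MA)^{-1}=A^\top$. Note that \eqref{eq:rel}
contains no derivative of $q$ or $A$. Let $\mathcal S$ be the set of its
transition matrices on $[0,T]$, for all such curves over $\Qc_0$. This set
is bounded.

\emph{Step 1: making the constraint active.} Put $\rho=\sqrt{2\Ec}$ and
$b=w/\rho$. Then $b^\top Mb\le1$, and $(\rho,\xi)$ solves the linear system
\begin{equation}
\begin{split}
\dot\rho&=-(\lambda+b^\top D_0b)\rho-b^\top L\xi,\\
\dot\xi&=F\xi+Gb\rho .
\end{split}\label{eq:rho}
\end{equation}
Its coefficients are bounded. So \eqref{eq:grow} gives $\mu>1$ such that
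$|(\rho,\xi)(NT)|\ge\mu^N$ for infinitely many $N$. Fix such an $N$. By
Lemma~\ref{le:avg}, sampling $(\bar q,b)$ on a fine grid changes the
solution on $[0,NT]$ arbitrarily little.

On each grid interval, draw a line through $b$ parallel to a nonzero vector
of $\ker D_0$. It meets the ellipsoid $a^\top Ma=1$ at points $a_\pm$,
possibly equal, and $b$ is a convex combination of them. The form
$b^\top D_0b$ is constant on this line, so the coefficients of
\eqref{eq:rho} are affine on it. By Lemma~\ref{le:avg} we may therefore
replace $b$ by fast switching between $a_+$ and $a_-$, with the weights of
the combination as duty ratios.

We obtain step functions $\bar q$ and $a$, with $a^\top M(\bar q)a=1$, for
which the solution from the same initial state has $\rho>0$ on $[0,NT]$ and
$|(\rho,\xi)(NT)|\ge\mu^N/2$. Since $\lambda+a^\top D_0a=a^\top Da$, it
satisfies
\[
\dot\rho=a^\top\tau,\qquad\tau:=-(Da\rho+L\xi).
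\]

\emph{Step 2: constructing frames.} We build $A$ and a continuous $\nu$ with
$|\nu|=\rho$, one step interval at a time, from any $\nu(0)$ of length
$\rho(0)$. As $SO(n)$ is transitive on the sphere, there is a frame $A_0$
over $\bar q$ with $A_0\nu=\rho a$ at the left end of the interval. Put
$\hat a=A_0^{-1}a$, which is a unit vector, and $\hat\tau=A_0^\top\tau$. Let
$\Theta(t)\in SO(n)$ start at $I$ and solve
\[
\dot\Theta=\rho^{-1}(\hat a\hat\tau^\top-\hat\tau\hat a^\top)\Theta .
\]
Set $A=A_0\Theta$ and $\nu=\rho\,\Theta^\top\hat a$. Then $A\nu=\rho a$ and
\[
\dot\nu=\Theta^\top\big[\hat a\hat a^\top\hat\tau
+(\hat\tau\hat a^\top-\hat a\hat\tau^\top)\hat a\big]
=\Theta^\top\hat\tau=A^\top\tau .
\]
Thus $(\nu,\xi)$ solves \eqref{eq:rel}. Hence $\mathcal S^N$ contains a
matrix of norm at least $c\mu^N$, with $c>0$ independent of $N$.

\emph{Step 3: closing the motion.} By Lemma~\ref{le:bw}, some product of $k$
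elements of $\mathcal S$ has spectral radius greater than one. It is the
transition matrix of \eqref{eq:rel} for a curve of frames on $[0,kT]$. By
Lemma~\ref{le:avg} and continuity of the spectral radius, we may take this
curve to be a step function.

Using Assumption~\ref{as:hol}, join each of its finitely many values to the
next, and the last to the first, by fixed horizontal curves. Run through
each of these during the last $\varepsilon$ units of time of the
corresponding step. The result is a smooth, horizontal, $kT$-periodic curve
of frames. It lies in a compact set independent of $\varepsilon$, so the
coefficients of \eqref{eq:rel} have changed by $O(\varepsilon)$ in $L^1$.
For small $\varepsilon$ the spectral radius still exceeds one. The periodic
substitution $\delta v=A\nu$ gives the claim. \hfill$\square$
\end{pf}

\section{Necessity of passivity for flexible-joints robots}

\subsection{Flexible-joints robots as links with a load}\label{ss:fjr}

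Let $\theta\in\RR^n$ be the motor positions and $P$ the link potential. The
FJR model of \cite{spong}, with viscous damping, is
\begin{equation}
\begin{split}
M(q)\ddot q+[C(q,\dot q)+D]\dot q+\nabla P(q)&=K(\theta-q),\\
M_m\ddot\theta+D_m\dot\theta+K(\theta-q)&=u,
\end{split}\label{eq:fjr}
\end{equation}
with constant symmetric matrices $K>0$, $M_m>0$ and $D_m\ge0$. Given a
smooth reference $q_d$ and a constant matrix $\Lambda$, put $e=q-q_d$,
$\dot q_r=\dot q_d-\Lambda e$ and $v=\dot q-\dot q_r$. The usual passivity
based feedforward, which also underlies v-dPBC, is
\begin{equation}
\begin{split}
u_\ell&=M(q)\ddot q_r+[C(q,\dot q)+D]\dot q_r+\nabla P(q),\\
\theta_d&=q_d+K^{-1}u_\ell,\\
u&=M_m\ddot\theta_d+D_m\dot\theta_d+u_\ell+u_{fb}.
\end{split}\label{eq:ff}
\end{equation}
By \eqref{eq:fjr}, $\dot\theta_d$ and $\ddot\theta_d$ are functions of time
and of the state. With $\tilde\theta=\theta-\theta_d$, the variables
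$(e,v,\tilde\theta,\dot{\tilde\theta})$ are state coordinates, and
\begin{equation}
\begin{split}
M(q)\dot v+[C(q,\dot q)+D]v&=-K(e-\tilde\theta),\\
\dot e&=-\Lambda e+v,\\
M_m\ddot{\tilde\theta}+D_m\dot{\tilde\theta}
&=K(e-\tilde\theta)+u_{fb}.
\end{split}\label{eq:err}
\end{equation}
Let $u_{fb}$ be any smooth time-invariant feedback of these variables,
static or dynamic. Then \eqref{eq:err} has the form \eqref{eq:loop}, where
$\eta$ collects $e,\tilde\theta,\dot{\tilde\theta}$ and the controller
state, and $h(\eta)=K(e-\tilde\theta)$. Because of the springs, $u_{fb}$
cannot alter the feedthrough $D$ of the load. Injecting link damping, by
subtracting $K_{\ell d}v$ from $u_\ell$ with
$K_{\ell d}=K_{\ell d}^\top\ge0$, replaces $D$ by $D+K_{\ell d}$.

\subsection{Nonlinear loads}

\begin{assumption}[Minimality]\label{as:min}
The load \eqref{eq:load} has the following properties.
\begin{enumerate}
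\item[(i)] Every smooth trajectory on a compact interval is part of a smooth
periodic trajectory.
\item[(ii)] Every state $(\eta,\xi)$ of the prolonged system is reachable
from some state with $\xi=0$.
\item[(iii)] Along periodic trajectories, $\delta v\equiv0$ and
$\delta y\equiv0$ imply $\xi\equiv0$.
\end{enumerate}
\end{assumption}

These hold for every controllable and observable linear load. For (i), use
the Brunovsk\'y form.

\begin{theorem}\label{th:nonlinear}
Let Assumptions~\ref{as:hol} and \ref{as:min} hold, and let $D$ be singular,
for instance $D=0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The loop \eqref{eq:loop} is not destabilizable.
\item[(b)] The load \eqref{eq:load} is differentially passive.
\item[(c)] There is a function $W\ge0$ such that, along every motion,
\eqref{eq:loop} is differentially passive from $\delta\omega$ to $\delta v$
with storage $\frac12\delta v^\top M(q)\delta v+W(\eta,\xi)$.
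\end{enumerate}
\end{theorem}

\begin{pf}
(b)$\Rightarrow$(c). Add \eqref{eq:diss} to the integral of the identity
$\frac{d}{dt}\frac12\delta v^\top M\delta v
=\delta v^\top(\delta\omega-\delta y)$.

(c)$\Rightarrow$(a). Along a periodic motion, $\delta v$ is bounded on
$[0,\infty)$ for every solution of \eqref{eq:var}. So a complex Floquet
solution with a multiplier of modulus greater than one has
$\delta v\equiv0$. Then $L\xi\equiv0$, and (iii) gives $\xi\equiv0$, a
contradiction.

(a)$\Rightarrow$(b). We claim that every prolonged trajectory with
$\xi(0)=0$ satisfies
\begin{equation}
\int_0^{t_1}\delta v^\top\delta y\,dt\ge0. \label{eq:io}
\end{equation}
Suppose that one does not. By approximation we may take $v$ smooth. By (i),
$(v,\eta)$ then extends to a trajectory with a period $T\ge t_1$, which
defines $T$-periodic $F,G,L$. Let $w_0$ equal $\delta v$ on $[0,t_1]$ and
zero on $(t_1,T]$. Let $\xi_0$ be the response to $w_0$ from zero, and put
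\[
g(t)=-\int_0^tw_0^\top(Dw_0+L\xi_0),\qquad\text{so that } g(T)>0 .
\]
Since $D$ is singular, $\lambda=0$ and $D_0=D$. Fix a constant $\bar q$, and
take $\varepsilon>0$ such that $\varepsilon^2|g|\le\frac14$ and
$\varepsilon^2w_0^\top Mw_0\le\frac12$ on $[0,T]$.

Suppose that the tank begins a period with energy $\Ec_0>0$ and an arbitrary
$\xi$. Apply $w=\pm\varepsilon\sqrt{\Ec_0}\,w_0$. By superposition,
\[
\Ec(t)=\Ec_0\big(1+\varepsilon^2g(t)\pm\ell(t)\big),
\]
where $\ell$ comes from the free response of $\xi$. It is continuous,
independent of the sign, and $\ell(0)=0$. If $|\ell|<\frac12$ on $[0,T]$,
choose the sign with $\pm\ell(T)\ge0$. Otherwise let $t_2$ be the first time
at which $|\ell|=\frac12$, choose the sign with $\pm\ell(t_2)=\frac12$, and
set $w=0$ after $t_2$; then $\Ec(T)\ge\frac54\Ec_0$. In both cases
$\Ec\ge\Ec_0/4$ throughout, so \eqref{eq:con} holds, and
\[
\Ec(T)\ge\big(1+\varepsilon^2g(T)\big)\Ec_0 .
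\]
Repeating this in every period gives \eqref{eq:grow}. Theorem~\ref{th:tank}
provides a destabilizing periodic $q$. The first equation of \eqref{eq:loop}
then defines a periodic $\omega$ for which $(v,\eta)$ is a solution. This
contradicts (a) and proves \eqref{eq:io}.

Now take the required supply, as in \cite{willems}. That is, let
$W(\eta,\xi)$ be the infimum of $\int\delta v^\top\delta y$ over the
prolonged trajectories that start with zero variation and end at
$(\eta,\xi)$. It is finite by (ii), nonnegative by \eqref{eq:io}, and zero
for $\xi=0$. Concatenation of trajectories gives \eqref{eq:diss}.
\hfill$\square$
\end{pf}

In particular, under these hypotheses, a loop that contracts along all
periodic motions and inputs, in whatever metric, already has a storage
function of the kind that v-dPBC constructs. The hypothesis on $D$ is sharp.

\begin{proposition}\label{pr:sharp}
Let $D>0$ and $0<m_1I\le M(q)\le m_2I$ on $\Qc$. Then some load satisfies
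Assumption~\ref{as:min} and (a), but not (b).
\end{proposition}

\begin{pf}
Let $d$ be the least eigenvalue of $D$, $\kappa=d\sqrt{m_1/m_2}$ and
$\varphi(\eta)=\eta+\eta^3$. With $\mathbf e_1$ the first unit vector, take
\[
\dot\eta=-\varphi(\eta)+v_1,\qquad h(\eta)=\kappa\varphi(\eta)\mathbf e_1 .
\]
The scalar functions $\eta$ and $\xi$ can be prescribed freely through $v_1$
and $\delta v_1$, and $\varphi'\ge1$. So Assumption~\ref{as:min} holds. For
$\rho=(\delta v^\top M\delta v)^{1/2}$, the right derivatives along
\eqref{eq:var} satisfy
\[
\dot\rho\le-\frac{d|\delta v|}{\sqrt{m_2}}
+\frac{\kappa\varphi'|\xi|}{\sqrt{m_1}},\qquad
\frac{d|\xi|}{dt}\le-\varphi'|\xi|+|\delta v| .
\]
Hence $|\xi|+\rho\sqrt{m_2}/d$ does not increase, which gives (a).

To refute (b), first steer $\xi$ from $0$ to $1$ at $\eta=0$, at a fixed
cost. Next, with $\delta v=0$ and thus at no cost, move $\eta$ to a value
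where $\varphi'=N$, so quickly that still $\xi\ge\frac12$. Finally hold
$\eta$ there and apply $\delta v=-\kappa N\xi\,\mathbf e_1/(2D_{11})$. The
supply of the last phase converges to a value not exceeding
$-\kappa^2N/(32D_{11}+16\kappa)$. For large $N$ this contradicts
\eqref{eq:diss}. \hfill$\square$
\end{pf}

\subsection{Linear loads and the actual tracking error}

For linear loads much of the converse survives any damping. Below $a^*$ is
the conjugate transpose of $a$, and $a^\top$ is the plain transpose. We say
that the joints are \emph{identical} if $Z(s)=z(s)Z_0$, with a scalar
function $z$ and a constant matrix $Z_0=Z_0^\top>0$.

\begin{theorem}\label{th:linear}
Let Assumption~\ref{as:hol} hold and let $F,G,L$ be constant. Suppose that
\eqref{eq:var} is not destabilizable. Then
\begin{equation}
\re(a^*\Gamma a)\ge-\frac{\sigma+\lambda(q)}{|s+\lambda(q)|}\,
|a^\top\Gamma a|, \label{eq:freq}
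\end{equation}
where $\Gamma=sM(q)+Z(s)$, for all $q\in\Qc$, all $a\in\mathbb C^n$, and all
$s$ outside the spectrum of $F$ with $\sigma=\re s>0$. Moreover:
\begin{enumerate}
\item[(i)] $Z(i\beta)+Z(i\beta)^*$ has at most one negative eigenvalue,
counted with multiplicity, at each real $\beta$ where it is defined.
\item[(ii)] If $D$ is singular or the joints are identical, then $Z$ is
positive real.
\end{enumerate}
Conversely, if $Z$ is positive real and $(F,G,L)$ is minimal, then
\eqref{eq:var} is not destabilizable.
\end{theorem}

\begin{pf}
In \eqref{eq:tank} take $\bar q\equiv q$, $w=\re(a\exp(st))$ and
$\xi=\re((sI-F)^{-1}Ga\exp(st))$. For the surplus
$\Ec_s=\Ec-\frac12w^\top Mw$, the first tank equation reads
\[
\begin{split}
\dot\Ec_s+2\lambda\Ec_s={}&-w^\top(M\dot w+Dw+L\xi)\\
={}&-\tfrac12\re(a^*\Gamma a)\exp(2\sigma t)\\
&-\tfrac12\re\big(a^\top\Gamma a\exp(2st)\big).
\end{split}
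\]
It has the solution
\[
\Ec_s=-\frac{\re(a^*\Gamma a)\exp(2\sigma t)}{4(\sigma+\lambda)}
-\re\frac{a^\top\Gamma a\exp(2st)}{4(s+\lambda)} .
\]
If \eqref{eq:freq} fails, then $\Ec_s\ge c\exp(2\sigma t)$ with $c>0$. So
\eqref{eq:con} and \eqref{eq:grow} hold, contrary to Theorem~\ref{th:tank}.

(i) Otherwise $\re(a^*Z(i\beta)a)$ is negative definite on a complex
subspace of dimension two. Every complex quadratic form has a nontrivial
zero on such a subspace. So it contains $a\ne0$ with $a^\top\Gamma a=0$ at
$s=i\beta$. The fraction in \eqref{eq:freq} is at most one, and letting
$s\to i\beta$ gives a contradiction.

(ii) For singular $D$, the proof of \eqref{eq:io} applies along the zero
trajectory, which is already periodic. For identical joints, choose for each
$s$ a vector $a\ne0$ with $a^\top\Gamma a=0$. Then \eqref{eq:freq} gives
$\re z(s)\ge-c\sigma$, where $c$ is the largest eigenvalue of
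$Z_0^{-1}M(q)$. This bound excludes poles in $\re s>0$, so $z(s)+cs$ is
positive real. A positive real function remains so when its pole at infinity
is removed. Since $z$ is proper, it is positive real.

For the converse, the sum of $\frac12\delta v^\top M\delta v$ and a positive
definite quadratic storage $W(\xi)$ does not increase. \hfill$\square$
\end{pf}

\begin{corollary}[Actual tracking error]\label{co:actual}
Consider the robot \eqref{eq:fjr} under Assumption~\ref{as:hol}, with the
controller \eqref{eq:ff} and a proper linear time-invariant feedback
$u_{fb}$. Suppose that the load is minimal, and that $D$ is singular or the
joints are identical. Then zero error is Lyapunov stable for every smooth
periodic reference in $\Qc$ if and only if $Z$ is positive real. Without
these last two hypotheses, such stability still implies \eqref{eq:freq} and
statement (i) of Theorem~\ref{th:linear}.
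\end{corollary}

\begin{pf}
The actual closed loop \eqref{eq:err} is linear in $(v,\eta)$, except that
$M$ and $C$ are evaluated along $q=q_d+e$. Its linearization at zero is
therefore \eqref{eq:var} along $q_d$. If \eqref{eq:var} is destabilizable,
take the destabilizing curve as the reference. If $Z$ is positive real and
the load is minimal, $\frac12v^\top M(q)v+W(\eta)$ is a Lyapunov function.
\hfill$\square$
\end{pf}

\begin{remark}\label{re:pid}
The same proof applies to a rigid robot with the torque
$u_\ell-K_d\dot e-K_pe-K_i\int e$ and $\Lambda=0$. This is the controller of
\cite{paden} with integral action. For symmetric positive definite gains,
$Z(i\beta)+Z(i\beta)^*=2(D+K_d-K_i/\beta^2)$ is negative definite for small
$\beta$. Thus, under Assumption~\ref{as:hol}, every choice of such gains
leaves some periodic reference exponentially unstable. For constant $M$ and
$C=0$, in contrast, a small $K_i$ works for all references. So
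Assumption~\ref{as:hol} cannot be dropped.
\end{remark}

\subsection{Non-quadratic potential energy}

We turn to the virtual FJR of \cite{reyes2017} itself, where the potential
is evaluated at the virtual position and is not compensated. We allow a
motor PD action $u=-K_p\theta-K_d\dot\theta+\omega$, with symmetric gains
$K_p,K_d\ge0$ that may vanish. With $D_m'=D_m+K_d$, the virtual system is
\begin{equation}
\begin{split}
M(q)\ddot q_v+[C(q,\dot q)+D]\dot q_v+\nabla P(q_v)&=K(\theta_v-q_v),\\
M_m\ddot\theta_v+D_m'\dot\theta_v+K(\theta_v-q_v)&=\omega-K_p\theta_v .
\end{split}\label{eq:vfjr}
\end{equation}
Its total potential is
$P(q)+\frac12(\theta-q)^\top K(\theta-q)+\frac12\theta^\top K_p\theta$. By
Schur complements, the Hessian of this function is positive definite exactly
when
\begin{equation}
\Pi(q):=\nabla^2P(q)+K-K(K+K_p)^{-1}K>0. \label{eq:Pi}
\end{equation}
Conditions of this type are used for regulation of the actual robot, see
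\cite{tomei}.

\begin{theorem}\label{th:potential}
Let Assumption~\ref{as:hol} hold, let $D\ge0$ and $D_m'>0$, and let
\eqref{eq:Pi} hold on $\Qc$. If $\nabla^2P$ is constant on $\Qc$, then
\eqref{eq:vfjr} is differentially passive from $\delta\omega$ to
$\delta\dot\theta_v$ along every motion. Otherwise the actual robot has a
periodic solution $(q,\theta)$, for a smooth periodic $\omega$, such that
$(q_v,\theta_v)=(q,\theta)$ is an exponentially unstable solution of
\eqref{eq:vfjr}.
\end{theorem}

\begin{pf}
If $\nabla^2P$ is constant, the second variation of the virtual energy is a
storage function, as in \cite{reyes2017}. Suppose that it is not constant.

Every smooth periodic $q$ is the link motion of a periodic solution of the
actual robot: solve \eqref{eq:fjr} for $\theta$ and then for $\omega$. Along
$(q_v,\theta_v)=(q,\theta)$, the variational system of \eqref{eq:vfjr} has
the form \eqref{eq:var}, with
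$\xi=(\delta q,\delta\theta,\delta\dot\theta)$, $\delta\dot q=\delta v$ and
\begin{gather*}
L\xi=\nabla^2P(q)\delta q+K(\delta q-\delta\theta),\\
M_m\delta\ddot\theta+D_m'\delta\dot\theta+(K+K_p)\delta\theta=K\delta q .
\end{gather*}
So it suffices to find a growing trajectory of the tank.

First, the matrices $\Pi(q)$ are not all proportional. Indeed, suppose that
$\Pi(q)=c(q)\Pi_0$. As $\Pi$ is a Hessian,
$(\partial_kc)(\Pi_0)_{ij}=(\partial_ic)(\Pi_0)_{kj}$ for all $i,j,k$.
Distinct rows of $\Pi_0$ are independent and $n\ge2$, so $c$ is constant,
contrary to our assumption.

Choose $\bar q_1,\bar q_2$ with non-proportional $\Pi(\bar q_j)$, and write
$|r|_j^2=r^\top\Pi(\bar q_j)r$. There are vectors $r_0,r_1$, necessarily
independent, with $|r_1|_1/|r_0|_1<|r_1|_2/|r_0|_2$. After rescaling $r_1$,
there is $\mu>1$ such that
\[
|r_1|_1<|r_0|_1,\qquad|\mu r_0|_2<|r_1|_2 .
\]
By rescaling straight segments radially, we obtain a path $\gamma$ with the
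following properties. On $[0,1]$ it runs smoothly from $r_0$ to $r_1$, and
$|\gamma|_1$ has a strictly negative derivative. On $[1,2]$ it runs smoothly
from $r_1$ to $\mu r_0$, and $|\gamma|_2$ has a strictly negative
derivative. Extend it by $\gamma(t+2)=\mu\gamma(t)$.

Put $\delta q(t)=\gamma(\varepsilon t)$ and $w=\delta\dot q$. Let $\bar q$
alternate between $\bar q_1$ and $\bar q_2$ on the corresponding pieces. With
$m(t)=\mu^{\varepsilon t}$, and positive constants $c_j$ independent of
$\varepsilon$ and $t$,
\[
|w|^2\le c_1\varepsilon^2m,\qquad
-w^\top\Pi(\bar q)\delta q\ge c_2\varepsilon m .
\]
Let $\chi=\delta\theta-(K+K_p)^{-1}K\delta q$. The pair
$(\chi,\delta\dot\theta)$ obeys an exponentially stable linear
time-invariant system driven by $w$. Start it at zero. Since $m$ is
increasing, $|\chi|^2\le c_3\varepsilon^2m$. Moreover
$L\xi=\Pi(\bar q)\delta q-K\chi$. So, for small $\varepsilon$,
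\[
\dot\Ec\ge-2\lambda(\bar q)\Ec+\tfrac12c_2\varepsilon m .
\]
Let $\bar\lambda=\max_j\lambda(\bar q_j)$ and $c_4=c_2/(4\bar\lambda+2)$,
and take $\Ec(0)=c_4\varepsilon$. If $\varepsilon\log\mu\le1$, comparison
gives $\Ec\ge c_4\varepsilon m$ for all $t\geq0$. This proves
\eqref{eq:grow}. It also proves \eqref{eq:con} for small $\varepsilon$,
because $w^\top Mw=O(\varepsilon^2m)$. Theorem~\ref{th:tank} completes the
proof. \hfill$\square$
\end{pf}

\begin{remark}
The gravity potential of a revolute arm is analytic and periodic, so it is
quadratic on an open set only if it is constant. Hence, in the setting of
Theorem~\ref{th:potential}, arbitrarily weak uncompensated gravity destroys
contraction of the virtual system along some motion. No increase of $K$,
$K_p$, $K_d$ or $D$ restores it for all motions.
\end{remark}

\section{Example: A two-link flexible-joints robot}

The motions built in Theorem~\ref{th:tank} contain fast loops. This example
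shows that the instability can also occur at a constant speed. Consider a
horizontal two-link arm, in normalized units, with
\[
\begin{split}
M(q)&=\begin{bmatrix}5+2\cos q_2&2+\cos q_2\\2+\cos q_2&2\end{bmatrix},\\
C(q,\dot q)&=\sin q_2
\begin{bmatrix}-\dot q_2&-\dot q_1-\dot q_2\\ \dot q_1&0\end{bmatrix},
\end{split}
\]
and with $K=20I$, $M_m=I$ and $D=D_m=0$. We use \eqref{eq:ff} with
$\Lambda=0$ and the motor PID
$u_{fb}=-10\dot{\tilde\theta}-21\tilde\theta-10\int\tilde\theta$. Then
$Z=zI$, where
\[
z(s)=\frac{20}{s}-\frac{400}{p(s)},\qquad p(s)=s^3+10s^2+41s+10 .
\]
The polynomial $p$ is Hurwitz, and
\[
\re z(i\beta)=\frac{4000(\beta^2-1)}{|p(i\beta)|^2},\qquad z(i)=-10i .
\]
Thus the load is active for $|\beta|<1$.

Along $q_d=(\Omega t,\pi/2)$, the matrix $M$ is constant with eigenvalues
$6$ and $1$, and $C$ is constant and skew-symmetric. The characteristic
polynomial of the linearized error dynamics is, up to a constant factor,
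\begin{equation}
s^2p(s)^2\big[(6s+z(s))(s+z(s))+\Omega^2\big]. \label{eq:char}
\end{equation}
We claim that zero error is locally exponentially stable for $|\Omega|<6$
and unstable for $|\Omega|>6$.

For $\Omega=0$, \eqref{eq:char} is the product of the quintics
$sp(s)(ms+z(s))$ with $m=1,6$. At $s=i\beta$, with $x=\beta^2$, such a
quintic has real part $10(x-1)(mx-20)$ and imaginary part $\beta\psi(x)$,
where $\psi(x)=mx^2-(41m+20)x+420$. Since $\psi(1)=400-40m>0$ and
$\psi(20/m)=-400$, the roots interlace. Both quintics are therefore Hurwitz,
by the Hermite--Biehler theorem.

For any $\Omega$, zero is not a root of \eqref{eq:char}. At a root $i\beta$,
the number $-z(i\beta)$ is an eigenvalue of the skew-Hermitian matrix
$i\beta M+C$. Hence $\beta=\pm1$ and $\Omega^2=(10-6)(10-1)=36$. So roots
meet the imaginary axis only for $|\Omega|=6$.

Finally, as $|\Omega|\to\infty$, two roots tend to zero. They satisfy
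$(z+\frac72s)^2=\frac{25}4s^2-\Omega^2$, so that $\re z\to0$. Since
$z=20/s-40+O(s)$, we get $\re(1/s)\to2$. These roots are unstable, which
proves the claim.

By Corollary~\ref{co:actual} and the curvature computation in
Proposition~\ref{pr:hol}, unstable periodic references also exist inside
every ball of link positions.

\section{Conclusion}

We have shown that virtual links with full holonomy can draw energy from a
load as freely as a leaky tank. As a result, differential passivity is
necessary for virtual contraction when the link damping is singular and the
load is minimal. Positive realness is necessary for identical linear joints
with any damping. Among potentials with positive definite Hessian, only the
quadratic ones are compatible with contraction of the virtual FJR with
damped motors.

The results have two limits. They concern feedback that is time-invariant in
the error coordinates, and so exclude controllers that cancel the Coriolis
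term or schedule their gains on the speed. They also require stability along
motions of every speed. The least destabilizing speed for a given
non-passive load, and the regularity of the storage in
Theorem~\ref{th:nonlinear}, remain open.

\begin{thebibliography}{99}

\bibitem[Ambrose and Singer(1953)]{ambrose}
W.~Ambrose and I.M. Singer. A theorem on holonomy.
\emph{Trans. Amer. Math. Soc.}, 75:428--443, 1953.

\bibitem[Berger and Wang(1992)]{berger}
M.A. Berger and Y.~Wang. Bounded semigroups of matrices.
\emph{Linear Algebra Appl.}, 166:21--27, 1992.

\bibitem[Brogliato et~al.(1995)]{brogliato}
B.~Brogliato, R.~Ortega, and R.~Lozano. Global tracking controllers for
flexible-joint manipulators: a comparative study.
\emph{Automatica}, 31:941--956, 1995.

\bibitem[Colgate and Hogan(1988)]{colgate}
J.E. Colgate and N.~Hogan. Robust control of dynamically interacting
systems. \emph{Int. J. Control}, 48:65--88, 1988.

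\bibitem[Duindam and Stramigioli(2004)]{duindam}
V.~Duindam and S.~Stramigioli. Port-based asymptotic curve tracking for
mechanical systems. \emph{European J. Control}, 10:411--420, 2004.

\bibitem[Forni and Sepulchre(2013)]{forni}
F.~Forni and R.~Sepulchre. On differentially dissipative dynamical systems.
arXiv:1305.3456, 2013.

\bibitem[Khong and van~der Schaft(2018)]{khong}
S.Z. Khong and A.J. van~der Schaft. The converse of the passivity and
small-gain theorems for input-output maps. \emph{Automatica}, 2018.
arXiv:1707.00148.

\bibitem[Krechetnikov and Marsden(2007)]{krechetnikov}
R.~Krechetnikov and J.E. Marsden. Dissipation-induced instabilities in
finite dimensions. \emph{Rev. Mod. Phys.}, 79:519--553, 2007.

\bibitem[Ortega and Spong(1989)]{ortegaspong}
R.~Ortega and M.W. Spong. Adaptive motion control of rigid robots: a
tutorial. \emph{Automatica}, 25:877--888, 1989.

\bibitem[Paden and Panja(1988)]{paden}
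B.~Paden and R.~Panja. Globally asymptotically stable `PD+' controller for
robot manipulators. \emph{Int. J. Control}, 47:1697--1712, 1988.

\bibitem[Reyes-B\'aez et~al.(2017)]{reyes2017}
R.~Reyes-B\'aez, A.J. van~der Schaft, and B.~Jayawardhana. Virtual
differential passivity based control for tracking of flexible-joints robots.
arXiv:1710.11078, 2017.

\bibitem[Reyes-B\'aez et~al.(2020)]{reyes2020}
R.~Reyes-B\'aez, A.J. van~der Schaft, B.~Jayawardhana, and L.~Pan. A family
of virtual contraction based controllers for tracking of flexible-joints
port-Hamiltonian robots: theory and experiments. arXiv:2002.01542, 2020.

\bibitem[Slotine and Li(1987)]{slotineli}
J.-J.E. Slotine and W.~Li. On the adaptive control of robot manipulators.
\emph{Int. J. Robotics Research}, 6(3):49--59, 1987.

\bibitem[Spong(1987)]{spong}
M.W. Spong. Modeling and control of elastic joint robots.
\emph{J. Dyn. Syst. Meas. Control}, 109:310--319, 1987.

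\bibitem[Stramigioli(2015)]{stramigioli}
S.~Stramigioli. Energy-aware robotics. In \emph{Mathematical Control Theory
I}, Lecture Notes in Control and Information Sciences 461, pages 37--50.
Springer, 2015.

\bibitem[Tomei(1991)]{tomei}
P.~Tomei. A simple PD controller for robots with elastic joints.
\emph{IEEE Trans. Automat. Control}, 36:1208--1213, 1991.

\bibitem[van~der Schaft(2013)]{schaft2013}
A.J. van~der Schaft. On differential passivity. In \emph{Proc. 9th IFAC
Symposium on Nonlinear Control Systems}, pages 21--25, 2013.

\bibitem[Wang and Slotine(2005)]{wang}
W.~Wang and J.-J.E. Slotine. On partial contraction analysis for coupled
nonlinear oscillators. \emph{Biol. Cybern.}, 92:38--53, 2005.

\bibitem[Wensing and Slotine(2023)]{wensing}
P.M. Wensing and J.-J.E. Slotine. Coriolis factorizations and their
connections to Riemannian geometry. arXiv:2312.14425, 2023.

\bibitem[Willems(1972)]{willems}
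J.C. Willems. Dissipative dynamical systems, parts I and II.
\emph{Arch. Rational Mech. Anal.}, 45:321--393, 1972.

\bibitem[Zhao et~al.(2026)]{zhao}
C.~Zhao, J.~Zhu, and L.~Guo. On global regulatability of robot manipulators
by classical PID. arXiv:2609.01207, 2026.

\end{thebibliography}

\end{document}
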